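# Overall Objective Priors without a Candidate Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Different quantities of interest in a model usually have different reference priors. Berger, Bernardo and Sun proposed choosing one overall prior by bringing its marginal posteriors as close as possible to all the reference posteriors, and carried this out within one-parameter families. We solve the large-sample problem over all priors, including singular priors and priors that change with the sample size. For a regular model on a compact set, and any list of quantities that determines the parameter, one fixed prior attains the minimum. Its logarithm solves a linear Neumann problem, and all optimal sequences of priors give the same marginal posteriors to second order. It follows that no regular multiparameter model admits priors that reproduce every reference posterior to that order. We find the solution explicitly in several normal and multinomial problems, obtain a minimax overall prior for the bivariate normal model, and show that Dirichlet priors miss the optimal large-sample rate for the multinomial.

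## 1 Introduction

### 1.1 The problem

Let $x=(x_1,\dots,x_n)$ be a random sample from $p(\cdot\mid\omega)$, $\omega\in\Omega\subset\mathbb R^k$, and let $\theta_1(\omega),\dots,\theta_m(\omega)$ be quantities of interest. Reference analysis (Bernardo, 1979; Berger and Bernardo, 1992) supplies a prior $\pi_i$ for each $\theta_i$. The resulting marginal posteriors need not be the marginals of any one distribution. An analyst who wants a single joint posterior must compromise, and would like to know the best compromise and its cost.

Berger, Bernardo and Sun (2015a) made this precise. Write $P_i$ for the posterior under $\pi_i$ and $Q$ for the posterior under a prior $\Pi$. Let $\bar P_i$ and $\bar Q_i$ be the corresponding laws of $\theta_i$. The *reference distance* of $\Pi$ is

$$
d_n(\Pi)=\sum_{i=1}^m\int_\Omega\lambda_i(\omega)R_{i,n}(\Pi\mid\omega)\,d\omega,\qquad R_{i,n}=\mathrm E_\omega\,\kappa_i,\qquad \kappa_i=\mathrm{KL}(\bar P_i\,\|\,\bar Q_i). \tag{1}
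$$

Their weights are $\lambda_i=w_i\pi_i$ with constants $w_i$, improper priors being truncated to compact sets. We allow general weight functions. They minimized (1) over a chosen family of candidates, and left open the minimization over all priors, which they judged formidable.

**Example 1.1. Multinomial model.** The reference posterior for a cell with count $x_i$ is $\mathrm{Be}(x_i+\frac12,n-x_i+\frac12)$. The $m$ reference means add up to $(n+m/2)/(n+1)$, so no prior reproduces them if $m>2$. Among symmetric Dirichlet priors, the best parameter is numerically about $0.8/m$. This does not tell us whether a Dirichlet prior should be used at all.

### 1.2 Background

#### 1.2.1 Candidate classes and large samples

Mendoza and Gutiérrez-Peña (2015) considered the reference distance the most promising route to an overall prior, but objected to the arbitrary candidate class. Rousseau (2015) proposed removing the dependence on $n$ by a Laplace approximation. The rejoinder (Berger, Bernardo and Sun, 2015b) endorsed both aims.

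Rousseau's approximation, for a parametric family of priors $\pi$, is the full quadratic form of the inverse information in $\nabla\log(\pi/\pi_i)$. That form governs joint posteriors, and its unrestricted minimizer is $\sum w_i\pi_i$. We shall see that marginalization retains only one component of each gradient, which changes the answer.

#### 1.2.2 Matching priors

Frequentist matching for one quantity leads to a first-order differential equation (Peers, 1965; Datta and Ghosh, 1995). Datta (1996) studied when several such equations can hold together. These results concern fixed smooth priors, and do not limit what rough or $n$-dependent priors can achieve. Such priors can be powerful: Müller and Norets (2016) use priors tailored to the experiment to obtain finite-sample coverage for a given credible set.

The closest analogue of our result is the theorem of Clarke and Barron (1994) that the Jeffreys prior is asymptotically least favorable among all priors under entropy risk.

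### 1.3 The solution

Let $I$ be the Fisher information of one observation and $u_i=\log\pi_i$. For a log prior density $u$, put

$$
V_i=I^{-1}\nabla\theta_i,\qquad v_i=\nabla\theta_i\cdot V_i,\qquad D_i(u)=V_i\cdot\nabla(u-u_i),
$$

$$
r_i(u)=\frac{D_i(u)^2}{2v_i},\qquad \mathcal E(u)=\sum_{i=1}^m\int_\Omega\lambda_i\,r_i(u)\,d\omega . \tag{2}
$$

Here $D_i(u)/n$ is the leading displacement of the posterior of $\theta_i$ from its reference posterior. We prove that

$$
\lim_{n\to\infty}\,n\inf_\Pi d_n(\Pi)=\min_u\mathcal E(u),
$$

where the infimum is over all probability measures on $\Omega$. The minimizer $u^o$ is unique up to a constant, and the prior $\pi^o\propto e^{u^o}$ attains the limit.

The main difficulty is the lower bound, since an arbitrary sequence of priors has no Laplace expansion. We use exact identities, obtained by adding one observation to the sample, to show that its limiting displacements must still come from a gradient.

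### 1.4 Outline of the paper

Section 2 treats fixed priors. Section 3 shows that arbitrary sequences can do no better. Section 4 constructs the overall prior, and Section 5 applies the theory to four models. Section 6 concludes.

## 2 Fixed priors

### 2.1 Regularity conditions

Let $U\subset\mathbb R^k$ be open, and let $\Omega\subset U$ be the closure of a bounded connected Lipschitz domain $\Omega^\circ$. Unless stated otherwise, we assume the following.

**(A1)** The model is identifiable on $U$, the densities are positive and $C^3$ in $\omega$, and $I$ is positive definite. On each compact subset of $U$, the first three derivatives of $\log p(y\mid\omega)$ are bounded in norm by a function $G(y)\ge1$, with $\mathrm E_\omega e^{t_0G}$ bounded there for some $t_0>0$.

**(A2)** On $U$, each $\theta_i$ is $C^3$ with nonzero gradient, $\pi_i$ is positive and $C^2$, and $\lambda_i$ is positive and $C^1$. All priors are restricted to $\Omega$.

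**(A3)** The map $(\theta_1,\dots,\theta_m)$ is one-to-one on $\Omega$, and its Jacobian $J$ has rank $k$ there.

Condition (A3) holds whenever the model parameters are among the quantities of interest. No property of the $\pi_i$ beyond (A2) is used in the main theorems.

We write $\omega$ for the true value, $\mathrm E=\mathrm E_\omega$, $\omega'$ for the variable of integration in a posterior, and $\Delta=\omega'-\omega$. The integral of $f$ under $P$ is $Pf$. Let $s(y)=\nabla\log p(y\mid\omega)$ and $Z_n=n^{-1/2}I^{-1}\sum_l s(x_l)$. The Sobolev space on $\Omega^\circ$ is $W^{1,2}$, and $c,C$ denote positive constants.

The first lemma is classical. The argument is that of Ibragimov and Has'minskii (1981).

**Lemma 2.1.** *Let $P$ be the posterior under a positive continuous density on $\Omega$.*

*(a) For every $j>0$, $\mathrm E\,P|\sqrt n\Delta|^j$ is bounded uniformly in $n$ and $\omega\in\Omega$.*

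*(b) For $\omega\in\Omega^\circ$, the $P$-law of $\sqrt n\Delta-Z_n$ tends to $\mathrm N(0,I^{-1})$ in total variation, in probability.*

*Proof.* Let $L(t)$ be the likelihood ratio of $\omega+t/\sqrt n$ to $\omega$, and put $W=1+|n^{-1/2}\sum s(x_l)|+n^{-1}\sum G(x_l)$. Some exponential moment of $W$ is uniformly bounded. On a compact neighborhood of $\Omega$, the Hellinger distance is at least $c|\Delta|$, and

$$
\mathrm EL(t)^{1/2}\le e^{-c|t|^2},\qquad |\nabla\log L(t)|\le C(1+|t|)W .
$$

On a unit cube $K$ at distance $h$ from the origin, Morrey's inequality applied to $L^{1/(2k+2)}$ gives

$$
\sup_KL^{1/2}\le C\int_KL^{1/2}(1+|\nabla\log L|)^{k+1}.
$$

By Hölder's inequality and $\mathrm EL^{3/4}\le(\mathrm EL^{1/2})^{1/2}$, the right side has expectation at most $Ce^{-ch^2}$.

Since the domain is Lipschitz, the integral of $L$ over the admissible $t$ with $|t|\le1$ is at least $ce^{-CW}$. The posterior mass of $K$ is thus at most $(Ce^{CW}\sup_KL)^\epsilon$ for any $0<\epsilon\le1$. For small $\epsilon$, Cauchy–Schwarz bounds its expectation by $Ce^{-c'h^2}$. This proves (a).

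Part (b) follows from (a) and the expansion $\log L(t)=t^TIZ_n-\frac12t^TIt+o_P(1)$, which is uniform on bounded sets. ∎

### 2.2 The limiting risk

**Proposition 2.2.** *If $u$ is bounded and belongs to $W^{1,2}\cap C^1(\Omega^\circ)$, then $nR_{i,n}(e^u\mid\cdot)\to r_i(u)$ in $L^1(\Omega)$. Condition (A3) is not needed.*

*Proof.* Put $w=e^{u-u_i}$. The density of $\bar Q_i$ with respect to $\bar P_i$ is $g=P_i(w\mid\theta_i)/P_iw$, which is bounded away from $0$ and $\infty$. Hence

$$
\kappa_i=P_i(g-1-\log g)=\tfrac12P_i(g-1)^2+O(P_i|g-1|^3),
$$

and $P_i|g-1|^j\le CP_i|w-w(\omega)|^j$ for $j\ge1$.

Fix $\omega\in\Omega^\circ$. Then $w-w(\omega)=\nabla w(\omega)\cdot\Delta+o(|\Delta|)$. Apply Lemma 2.1 in local coordinates of which $\theta_i$ is the first. For bounded $f$, the functional

$$
P\{P(f\mid t)^2\}=\sup_{|\gamma|\le\|f\|_\infty}P\{2f\gamma(t)-\gamma(t)^2\}
$$

is continuous in total variation, and Lemma 2.1(a) permits truncation of unbounded $f$. With $\xi\sim\mathrm N(0,I^{-1})$, it follows that

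$$
n\kappa_i\to\tfrac12\mathrm{Var}\,\mathrm E(\nabla\log w\cdot\xi\mid\nabla\theta_i\cdot\xi)=r_i(u)
$$

in probability. Since $n\kappa_i\le C_\omega P_i|\sqrt n\Delta|^2$, the expectations converge too.

It remains to prove uniform integrability in $\omega$. Write $w=w'+w''$, with $w'$ Lipschitz and $\|w''\|_{W^{1,2}}\le\epsilon$. The contribution of $w'$ to $n\mathrm EP_i|w-w(\omega)|^2$ is bounded. By Hajłasz (1996), there is $M$ with $\|M\|_2\le C\epsilon$ and

$$
|w''(\omega')-w''(\omega)|\le|\Delta|\{M(\omega')+M(\omega)\}\quad\text{a.e.}
$$

When $\omega$ is drawn from $\pi_i$ and $\omega'$ from $P_i$, the pair is exchangeable. The contribution of $w''$ therefore has integral at most $C\int M^2\,\mathrm EP_i|\sqrt n\Delta|^2\le C\epsilon^2$. ∎

## 3 Arbitrary sequences of priors

### 3.1 An inequality and two identities

For finite measures, let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

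**Lemma 3.1.** *Let $P,Q$ be probability measures, and suppose $|\gamma(f-Pf)|\le\epsilon\le\frac12$. Define $d\tilde P=dP/\{1-\gamma(f-Pf)\}$. Then*

$$
\mathrm{KL}(P\|Q)\ge\gamma(Qf-Pf)-(\tfrac12+\epsilon)\gamma^2\,\mathrm{Var}_Pf+\tfrac12H^2(Q,\tilde P).
$$

*Proof.* Put $g=1-\gamma(f-Pf)$. Apply $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ to the densities of $P$ and $gQ$. This gives

$$
\mathrm{KL}(P\|Q)\ge P\log g+1-Qg+H^2(P,gQ).
$$

Now use $g\ge\frac12$ and $\log(1-t)\ge-t-t^2/2-|t|^3$ for $|t|\le\frac12$. ∎

Next let $\mu$ be any nonzero finite measure on a closed ball $B\subset\Omega^\circ$ of radius $2\delta$, and let $\omega$ range over the concentric ball of radius $\delta$. Write $\langle\cdot\rangle$ for posterior expectation under $\mu$ given $x$, and put

$$
b=\langle\Delta\rangle,\qquad S=\langle\Delta\Delta^T\rangle,\qquad\tau=\mathrm E\langle|\Delta|^3\rangle .
$$

Let $y$ be one further observation and $p_\mu$ the marginal likelihood. Define

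$$
F(\omega)=\mathrm E\log\frac{p_\mu(x,y)}{p(x,y\mid\omega)},\qquad F^-(\omega)=\mathrm E\log\frac{p_\mu(x)}{p(x\mid\omega)},
$$

and let $M(\omega)$ be the expectation of the posterior mean given $(x,y)$. The first identity below is an analogue, for general models, of the formula expressing a normal posterior mean through the gradient of the log marginal density (see Brown, 1971).

**Lemma 3.2.** *There are linear maps $L_1,L_2$, depending only on the model and $C^1$ in $\omega$, such that for small $\delta$,*

$$
\frac{\nabla F}{n+1}=I\,\mathrm Eb+L_1(\mathrm ES)+L_2(\mathrm E\,bb^T)+O(\tau), \tag{3}
$$

$$
\frac{\nabla M}{n+1}=\mathrm E(S-bb^T)\,I+O(\tau), \tag{4}
$$

$$
|M-\omega|+|F-F^-|\le C\,\mathrm E\langle|\Delta|\rangle. \tag{5}
$$

*The constants do not depend on $\mu$, $n$, $B$ or $\delta$.*

*Proof.* Let $\ell=\log\{p(y\mid\omega')/p(y\mid\omega)\}$, so that $|\ell|\le G|\Delta|\le3\delta G$. Condition (A1) allows differentiation under the expectation. The $n+1$ observations enter symmetrically and the score has mean zero, so

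$$
\nabla F=(n+1)\,\mathrm E\big[s(y)\log\langle e^\ell\rangle\big],\qquad \nabla M=(n+1)\,\mathrm E\Big[\frac{\langle\Delta e^\ell\rangle}{\langle e^\ell\rangle}s(y)^T\Big].
$$

Expand $\log\langle e^{t\ell}\rangle$ and $\langle\Delta e^{t\ell}\rangle/\langle e^{t\ell}\rangle$ in $t\in[0,1]$, and then expand $\ell$ in $\Delta$. With $s=s(y)$,

$$
\log\langle e^\ell\rangle=s\cdot b+\tfrac12\mathrm{tr}(S\nabla s)+\tfrac12s^T(S-bb^T)s+\text{remainder},
$$

$$
\langle\Delta e^\ell\rangle/\langle e^\ell\rangle=b+(S-bb^T)s+\text{remainder}.
$$

The tilted posteriors have density at most $e^{6\delta G}$ relative to the untilted one. Both remainders are therefore bounded by $CG^3e^{6\delta G}\langle|\Delta|^3\rangle$. Multiplying by $s$ and integrating over $y$ gives (3) and (4) when $12\delta\le t_0$. Finally, $|\log\langle e^\ell\rangle|\le Ge^{3\delta G}\langle|\Delta|\rangle$, and this with the bound on the tilted density gives (5). ∎

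### 3.2 A complete class theorem

**Theorem 3.3.** *Let $\Pi_n$ be any probability measures on $\Omega$ with $d_n(\Pi_n)=O(1/n)$ along a sequence of sample sizes. There are a subsequence and a function $u\in W^{1,2}$ such that, for every $i$ and every bounded measurable $\lambda\ge0$,*

$$
\liminf\;n\int\lambda\,R_{i,n}(\Pi_n\mid\omega)\,d\omega\;\ge\int\lambda\,r_i(u)\,d\omega .
$$

Thus a single log density does at least as well as the subsequence, for every quantity and in every region of the parameter space.

*Proof.* **Step 1: the limiting displacements.** Let $\epsilon_n=n^{-2/5}$, and let $f_i$ be $\theta_i(\omega')-\theta_i(\omega)$ clipped to $[-\epsilon_n,\epsilon_n]$. By Lemma 2.1, the expected $P_i$-probability of clipping is $O(n^{-2})$ uniformly in $\omega$. The same lemma gives

$$
n\mathrm E\,\mathrm{Var}_{P_i}f_i\to v_i,\qquad \mathrm E(\sqrt nP_if_i-\nabla\theta_i\cdot Z_n)^2\to0, \tag{6}
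$$

pointwise and boundedly on $\Omega^\circ$.

Apply Lemma 3.1 to the marginal posteriors with $\gamma=\pm\Lambda$. For each $\Lambda>0$ and all large $n$,

$$
n\mathrm E|Qf_i-P_if_i|\le nR_{i,n}/\Lambda+C\Lambda . \tag{7}
$$

Hence the functions $D_{i,n}=n\mathrm E(Qf_i-P_if_i)$ are uniformly integrable. Pass to a subsequence along which they converge weakly in $L^1(\Omega)$ to limits $D_i^\infty$. For any bounded measurable $\gamma(\omega)$, Lemma 3.1 now yields

$$
n\int\lambda R_{i,n}\ge\int\lambda\Big(\gamma D_i^\infty-\frac{\gamma^2v_i}2\Big)+\frac n2\int\lambda\,\mathrm EH^2(\bar Q_i,\tilde P_i)+o(1), \tag{8}
$$

where the measure $\tilde P_i$ does not depend on $\Pi_n$.

Taking for $\gamma$ the truncations of $D_i^\infty/v_i$ gives the lower bound $\int\lambda(D_i^\infty)^2/(2v_i)$. In particular $D_i^\infty\in L^2$. It remains to find one function $u$ with $D_i^\infty=D_i(u)$ for all $i$.

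**Step 2: localization.** Let $N$ be the set of $\omega'$ at which no $f_i$ is clipped, and let $q=Q(N^c)$. By (A3), $|\Delta|\le C\epsilon_n$ on $N$. For any set $A$,

$$
\bar Q_i(A)\le2\bar P_i(A)+2H^2(\bar P_i,\bar Q_i)\le2\bar P_i(A)+2\kappa_i.
$$

A union bound therefore shows that $h_n=1+n\mathrm Eq$ is bounded in $L^1(\Omega)$.

Fix a compact $K\subset\Omega^\circ$ and a small $\delta$. Choose finitely many balls $O_a$ of radius $\delta$, with bounded overlap, and smooth functions $\chi_a\ge0$ compactly supported in them, such that $\sum\chi_a=1$ near $K$ and $|\nabla\chi_a|\le C/\delta$. Let $B_a\subset\Omega^\circ$ be the concentric closed ball of radius $2\delta$. We shall let $n\to\infty$ first and then $\delta\to0$. Constants $C$ do not depend on $\delta$.

For large $n$ we have $N\subset B_a$ whenever $\omega\in O_a$. Also $\Pi_n(B_a)>0$, since otherwise $q=1$ throughout $O_a$. Apply Lemma 3.2 to the restriction of $\Pi_n$ to $B_a$, and write $F_a$ for the resulting $F$. The restricted posterior is $Q(\cdot\mid B_a)$. It is within $q$ of $Q$ in total variation, and gives $N^c$ mass at most $q$. Consequently

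$$
\langle|\Delta|^j\rangle\le C(\epsilon_n^j+\delta^jq)\quad(j=1,2,3),\qquad\langle\theta_i-\theta_i(\omega)\rangle=Qf_i+O(\delta q). \tag{9}
$$

For sequences of functions on $O_a$, write $A_n\simeq A_n'$ if their difference is the sum of two terms:

- one bounded in absolute value by $C\delta h_n$;
- one whose integral against every function in $C_c^1(O_a)$ tends to zero.

This relation is preserved under multiplication by fixed $C^1$ functions.

**Step 3: second moments do not depend on the priors.** Since $n\epsilon_n^3\to0$, (9) gives $n\tau\simeq0$. Taylor's formula and (9) also give

$$
\sqrt n\,\nabla\theta_i\cdot b=\sqrt nP_if_i+\sqrt n(Qf_i-P_if_i)+O(\sqrt n\,\epsilon_n^2+\sqrt n\,\delta q).
$$

The middle term has second moment at most $2\epsilon_n\,n\mathrm E|Qf_i-P_if_i|$, which tends to zero in $L^1$ by (7). Since $J$ has rank $k$, (6) implies

$$
\mathrm E|\sqrt n\,b-Z_n|^2\le C\delta^2h_n+o_{L^1}(1).
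$$

As $\mathrm EZ_nZ_n^T=I^{-1}$ and $h_n\ge1$, Cauchy–Schwarz gives $n\mathrm E\,bb^T\simeq I^{-1}$.

By (5) and (9), $M-\omega\to0$ in $L^1(O_a)$. Integration by parts shows that $\nabla M\simeq\mathrm{Id}$. We may replace $n+1$ by $n$ in (3) and (4), because $\mathrm Eb$ and $\mathrm ES$ tend to zero in $L^1$. Then (4) gives $n\mathrm E(S-bb^T)\simeq I^{-1}$, and hence $n\mathrm ES\simeq2I^{-1}$.

Substitute these relations into (3), and into the second-order expansion of $\theta_i$ in (9). We obtain

$$
\nabla F_a\simeq I\,n\mathrm Eb+c_0,\qquad n\mathrm EQf_i\simeq\nabla\theta_i\cdot n\mathrm Eb+c_i, \tag{10}
$$

where $c_0=L_1(2I^{-1})+L_2(I^{-1})$ and $c_i=\mathrm{tr}(I^{-1}\nabla^2\theta_i)$ do not involve the priors.

By Proposition 2.2, all of this applies also to the constant sequence $\pi_1$. Mark its quantities with a superscript $0$. With $w=\pi_1/\pi_i$, we have $P_1f_i-P_if_i=\mathrm{Cov}_{P_i}(f_i,w)/P_iw$, so Lemma 2.1 gives $D_{i,n}^0\to D_i(u_1)$ in $L^1$. Put $\Phi_a=F_a-F_a^0$ and $\beta_a=n\mathrm E(b-b^0)$. Subtracting the two versions of (10) gives

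$$
\nabla\Phi_a\simeq I\beta_a,\qquad J\beta_a\simeq D^\infty-D(u_1),
$$

where $D^\infty$ and $D(u_1)$ are vectors indexed by $i$.

Define $\beta=(J^TJ)^{-1}J^T\{D^\infty-D(u_1)\}$. This $L^2$ field does not depend on $n$, $a$ or $\delta$, and $\beta_a\simeq\beta$. In particular $J\beta\simeq D^\infty-D(u_1)$. Test this relation against $\chi_a\psi$, with $\psi$ smooth and supported in $K$. Sum over $a$ and let $\delta\to0$. Since $K$ is arbitrary, we conclude that

$$
J\beta=D^\infty-D(u_1)\ \text{ a.e.},\qquad\nabla\Phi_a\simeq I\beta . \tag{11}
$$

**Step 4: the local potentials fit together.** We claim that on each nonempty $O_a\cap O_{a'}$,

$$
|\Phi_a-\Phi_{a'}|\le C\delta^2h_n+o_{L^1}(1). \tag{12}
$$

Note that $F_a^--F_{a'}^-=\mathrm ET$, where $T=\log\{Q(B_a)/Q(B_{a'})\}$. If $q\le\frac12$, then $|T|\le2q$. The marginal divergences do not control $T$ when $q>\frac12$, so we bound it through the prior masses.

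Put $T_0=\log\{\Pi_n(B_a)/\Pi_n(B_{a'})\}$, and let

$$
\Xi=\Big\{\big|\textstyle\sum s(x_l)\big|\le n\delta,\ \ \sum G(x_l)\le Cn\Big\}.
$$

For a suitable $C$ and fixed $\delta$, the complement of $\Xi$ has probability $O(n^{-4})$ uniformly in $\omega$. On $\Xi$, log likelihood ratios are at most $Cn\delta^2$ in absolute value for $|\Delta|\le3\delta$, so $|T-T_0|\le Cn\delta^2$. For every sample, $|T-T_0|\le6\delta\sum G(x_l)$.

The overlap is a fixed open set and $\int\mathrm Eq\to0$. For large $n$ there are therefore a point of the overlap and a sample in $\Xi$ with $q\le\frac12$. For that sample $|T|\le1$, so the constant $T_0$ satisfies $|T_0|\le Cn\delta^2$. At every point of the overlap we now have

$$
\mathrm E|T|\le2\mathrm Eq+Cn\delta^2\Pr(q>\tfrac12)+o(1)\le C\delta^2h_n
$$

for large $n$. By (5) and (9), $F_a-F_a^-\to0$ in $L^1$. The same bounds hold for $\pi_1$, for which $h_n^0$ is uniformly bounded. This proves (12).

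Let $\varphi$ be a smooth divergence-free vector field supported in $K$. Then $\int\varphi\cdot\nabla\sum_a\chi_a\Phi_a=0$. Since $\sum\nabla\chi_a=0$ on $K$,

$$
\sum_a\int\chi_a\,\varphi\cdot\nabla\Phi_a=-\sum_{a,a'}\int\chi_{a'}(\varphi\cdot\nabla\chi_a)(\Phi_a-\Phi_{a'}).
$$

By (11), the left side is $\int\varphi\cdot I\beta+O(\delta)+o(1)$. By (12), the right side is $O(\delta)+o(1)$. Hence $\int\varphi\cdot I\beta=0$.

On a bounded Lipschitz domain, an $L^2$ field orthogonal to all smooth compactly supported divergence-free fields is the gradient of a $W^{1,2}$ function (de Rham's theorem; see Temam, 1977, Chapter I). Write $I\beta=\nabla(u-u_1)$. Then (11) gives $D_i^\infty=D_i(u)$ for every $i$. ∎

### 3.3 Why the quantities must determine the parameter

Without (A3), rapidly oscillating priors can beat the minimum of $\mathcal E$. The target priors in the following example are constructed to show this.

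**Example 3.4.** Take $\mathrm N_3(\omega,\mathrm{Id})$ in cylindrical coordinates $(t,\psi,z)$, with $\Omega=\{1\le t\le2,\ 0\le z\le1\}$. Let $\theta_1=t$, $\theta_2=z$ and $\lambda_i=1$. Put

$$
A=\tfrac12e^{-z-1/(2t^2)},\qquad h(A)=(1-A^2)^{-1/2}-1,\qquad g=h(A)/(2t^3).
$$

Choose $u_1(t,z)$ with $\partial_tu_1=Kg$, where $K$ is a large constant, and $u_2=0$. Then

$$
\mathcal E_K(u)=\tfrac12\int\{(u_t-Kg)^2+u_z^2\}.
$$

Its infimum is $K^2e_*$, where $e_*>0$ because $\partial_zg\ne0$. By averaging over $\psi$, smooth functions of $(t,z)$ suffice to approach it.

For such a function $u$, let $\Pi_n\propto e^u(1+\frac12e^{-z}\cos j\psi)$ with $j=\lfloor\sqrt n\rfloor$. Suppose the sample mean has radius $\bar t$ and angle $\bar\psi$. Integrating out $\psi$ replaces the oscillating factor by $1+\frac12e^{-z}\cos(j\bar\psi)B_n(t\bar t)$, where

$$
B_n(y)=\frac{\int_{-\pi}^\pi\cos(j\psi)\,e^{ny\cos\psi}\,d\psi}{\int_{-\pi}^\pi e^{ny\cos\psi}\,d\psi}\to e^{-1/(2y)}.
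$$

After rescaling $\psi$ by $\sqrt n$, dominated convergence shows that this limit holds in $C^2$ on compact subsets of $(0,\infty)$.

The expansion in Proposition 2.2 is uniform over ratios $w$ with $\log w$ bounded in $C^2$. It therefore applies to this data-dependent factor, outside an event of exponentially small probability on which $\kappa_i$ is bounded. With $Y=A\cos(j\bar\psi)/\{1+A\cos(j\bar\psi)\}$, the two displacements are $u_t-Kg+Y/(2t^3)$ and $u_z-Y$.

After integration over the true angle, $j\bar\psi$ is uniform modulo $2\pi$, so $Y$ has mean $-h(A)$. Write $u=\tilde u+\Psi(A)$ with $A\Psi'(A)=h(A)$. The mean displacements become $\tilde u_t-(K-1)g$ and $\tilde u_z$. Since $|Y|\le1$,

$$
\limsup n\,d_n(\Pi_n)\le\mathcal E_{K-1}(\tilde u)+C,
$$

with $C$ independent of $K$ and $\tilde u$. For large $K$ and suitable $\tilde u$, this is less than $K^2e_*$.

## 4 The overall prior

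### 4.1 Existence, optimality and uniqueness

**Theorem 4.1.** *Assume (A1)–(A3).*

*(a) The functional $\mathcal E$ has a minimizer $u^o\in W^{1,2}$, unique up to a constant. It is the weak solution of*

$$
\mathrm{div}\sum_{i=1}^m\frac{\lambda_i}{v_i}D_i(u)V_i=0\ \text{ in }\Omega^\circ,\qquad\sum_{i=1}^m\frac{\lambda_i}{v_i}D_i(u)\,V_i\cdot\mathbf n=0\ \text{ on }\partial\Omega, \tag{13}
$$

*where $\mathbf n$ is the normal to the boundary. The prior $\pi^o\propto e^{u^o}$ is bounded away from $0$ and $\infty$, and is $C^1$ in $\Omega^\circ$.*

*(b) With the infimum taken over all probability measures on $\Omega$,*

$$
\lim_{n\to\infty} n\inf_\Pi d_n(\Pi)=\lim_{n\to\infty} n\,d_n(\pi^o)=\mathcal E(u^o).
$$

*(c) If $n\,d_n(\Pi_n)\to\mathcal E(u^o)$, the marginal posteriors $\bar Q_i$ of $\Pi_n$ and $\bar Q_i^o$ of $\pi^o$ satisfy*

$$
n\int\mathrm EH^2(\bar Q_i,\bar Q_i^o)\,d\omega\to0,\qquad i=1,\dots,m.
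$$

*Proof.* By (A3), the matrix $A=\sum\lambda_iV_iV_i^T/v_i$ is uniformly positive definite. The Poincaré inequality and the Lax–Milgram theorem give existence, uniqueness and (13).

The equation has the form $\mathrm{div}(A\nabla u-f)=0$ with zero normal flux, where $A$ and $f$ are $C^1$. Weak solutions of such problems on Lipschitz domains are Hölder continuous up to the boundary (Nittka, 2011) and $C^1$ in the interior (Gilbarg and Trudinger, 2001, Section 8.11). This proves (a).

Proposition 2.2 gives $n\,d_n(\pi^o)\to\mathcal E(u^o)$. If other priors achieved a smaller limit along a subsequence, Theorem 3.3 would produce $u$ with $\mathcal E(u)<\mathcal E(u^o)$. This proves (b).

For (c), uniqueness and the proof of Theorem 3.3 show that every subsequence has a further subsequence with $D_i^\infty=D_i(u^o)$. Sum (8) over $i$, with weights $\lambda_i$ and bounded functions $\gamma_i$, to obtain

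$$
\limsup\frac n2\sum_i\int\lambda_i\,\mathrm EH^2(\bar Q_i,\tilde P_i)\le\sum_i\int\lambda_i\frac{\{D_i(u^o)-\gamma_iv_i\}^2}{2v_i}.
$$

The same bound holds for $\bar Q_i^o$, with the same $\tilde P_i$. The right side can be made arbitrarily small, and the triangle inequality gives (c). ∎

The risks $r_i$ are unchanged by reparameterization of the model and by smooth monotone transformation of the $\theta_i$, so $\pi^o$ has both invariances.

There is also a frequentist interpretation. Suppose $\pi_i$ solves the matching equation $\mathrm{div}(\pi_iV_i/\sqrt{v_i})=0$ of Datta and Ghosh (1995). Then $\pi^{-1}\mathrm{div}(\pi V_i/\sqrt{v_i})=D_i(\log\pi)/\sqrt{v_i}$. When this holds for all $i$, $\pi^o$ is the weighted least squares solution of the $m$ matching equations.

### 4.2 No prior is optimal for everything

By Theorem 4.1, a distance of order $o(1/n)$ is attainable if and only if the $m$ equations $D_i(u)=0$ have a common solution. Berger, Bernardo and Sun (2015b) suspected that no overall prior can be optimal for all quantities. We now prove this for every regular multiparameter model.

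The two-group reference prior for $\theta_i$ is the conditional Jeffreys prior for the nuisance parameters times a function of $\theta_i$. Whatever compact sets are used to derive it, it therefore has the form

$$
\pi_i=h_i(\theta_i)\,v_i^{1/2}\,|I|^{1/2}. \tag{14}
$$

**Corollary 4.2.** *Let $k\ge2$ and $\theta_i=\omega_i$ for $i\le k$. There is a smooth quantity $\theta_{k+1}$ such that $\lim n\inf_\Pi d_n(\Pi)>0$ for all weights, and for all priors (14) with positive $C^2$ functions $h_i$.*

*Proof.* Choose a hyperplane $\{\omega_1=c\}$ meeting $\Omega^\circ$. Let $\theta_{k+1}=\omega_1+(\omega_1-c)^2\zeta(\omega)$, where $\zeta$ is smooth, small in $C^1$, and not constant on that section of $\Omega^\circ$. This is possible because $k\ge2$.

On the section, $V_{k+1}=V_1$. Near it,

$$
(v_{k+1}/v_1)^{1/2}=1+2(\omega_1-c)\zeta+O\{(\omega_1-c)^2\}.
$$

Hence $D_1(u^o)-D_{k+1}(u^o)=(2\zeta+\text{constant})\,v_1$ on the section, which is not identically zero. Since $u^o$ is $C^1$, it follows that $\mathcal E(u^o)>0$. ∎

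## 5 Examples

The following observation often gives $\pi^o$ directly. Suppose $\nabla u$ minimizes the integrand of $\mathcal E$ at every point. Then $u=u^o$ for every compact $\Omega$, and this remains so if all the weights are multiplied by a common function.

### 5.1 The normal model with coefficient of variation

For $\mathrm N(\mu,\sigma^2)$, take the quantities $\mu$, $\sigma$ and $\phi=\mu/\sigma$. The reference priors are $\sigma^{-1}$ for the first two and $\sigma^{-1}(2\sigma^2+\mu^2)^{-1/2}$ for the third. The field $V_\phi=(\sigma,-\mu/2)$ annihilates $2\sigma^2+\mu^2$, so all three displacements vanish at

$$
\pi^o(\mu,\sigma)=\sigma^{-1}.
$$

Berger, Bernardo and Sun (2015a) found this prior to be nearly best among the priors $\sigma^{-a}$. Mendoza and Gutiérrez-Peña (2015) asked whether a larger class would change the answer. In the limit it does not, for any class containing $\sigma^{-1}$ and any weights.

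### 5.2 Multi-normal means

For $\mathrm N_k(\mu,\mathrm{Id})$, take the $k$ means and $|\mu|$, with reference priors proportional to $1$ and $|\mu|^{1-k}$. Let $\Omega$ exclude the origin. If each mean has weight $\lambda$ and $|\mu|$ has weight $t\lambda$, the integrand of $\mathcal E$ is

$$
\frac\lambda2\Big\{|\nabla u|^2+t\Big(\frac{\mu\cdot\nabla u+k-1}{|\mu|}\Big)^2\Big\}.
$$

It is minimized at $\nabla u=-\frac{t}{1+t}(k-1)\mu/|\mu|^2$. For constant $t$ this gives

$$
\pi^o=|\mu|^{-(k-1)t/(1+t)}.
$$

The choice $t=1$ yields the geometric mean of the two reference priors. For $k\ge3$, the choice $t=k-2$ yields the harmonic prior of Stein (1981).

With the weights $\lambda_i=w_i\pi_i$ and $w_1=\dots=w_k$, the ratio $t$ is proportional to $|\mu|^{1-k}$. The same formula then gives the arithmetic mixture $\pi^o\propto w_1\pi_1+w_{k+1}\pi_{k+1}$.

### 5.3 Bivariate normal problem

Take $\mu_1,\mu_2,\sigma_1,\sigma_2,\rho$. Following Berger and Sun (2008), use the right-Haar reference prior $\{\sigma_j^2(1-\rho^2)\}^{-1}$ for $\mu_j$ and $\sigma_j$, and

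$$
\pi^G=\{\sigma_1\sigma_2(1-\rho^2)\}^{-1}
$$

for $\rho$. The latter is also their recommended overall prior. Give all five quantities the same weight $\lambda$, a probability density on $\Omega$.

**Proposition 5.1.** *Let $\alpha_*=2-\sqrt2$ and*

$$
\pi^*=(\sigma_1\sigma_2)^{-1-\alpha_*}\,(1-\rho^2)^{-1-3\alpha_*/4}\,(1+\rho^2)^{-\sqrt2/4}.
$$

*Then*

$$
\sup_{\Omega,\lambda}\lim_n n\,d_n(\pi^*)=\sup_{\Omega,\lambda}\lim_n n\inf_\Pi d_n(\Pi)=\frac{(\sqrt2-1)^2}2\approx0.086 .
$$

*The corresponding supremum for $\pi^G$ is $1/2$.*

*Proof.* Use the coordinates $\xi_j=\log\sigma_j$. The means are orthogonal to $(\xi_1,\xi_2,\rho)$. For these three coordinates, $I^{-1}$ has diagonal $\frac12,\frac12,(1-\rho^2)^2$. Its $(\xi_1,\xi_2)$ entry is $\rho^2/2$, and its $(\xi_j,\rho)$ entries are $\rho(1-\rho^2)/2$.

Write $\pi=\pi^Ge^f$, $f_j=\partial f/\partial\xi_j$ and $y=(1-\rho^2)f_\rho$. Dropping the terms for the means, $r=\sum r_i$ satisfies

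$$
2r\ge\tfrac12(1-\rho^2+f_1+\rho^2f_2+\rho y)^2+\tfrac12(1-\rho^2+f_2+\rho^2f_1+\rho y)^2+\{y+\tfrac\rho2(f_1+f_2)\}^2 .
$$

With $\alpha=-(f_1+f_2)/2$ and $\zeta=y-\rho\alpha$, this implies

$$
2r\ge(1-\alpha-\rho^2+\rho\zeta)^2+\zeta^2\ge\frac{(1-\alpha-\rho^2)^2}{1+\rho^2}. \tag{15}
$$

For $\pi^G$ we have $2r=(1-\rho^2)^2$. For $\pi^*$, differentiation gives $\alpha=\alpha_*$ and $\zeta=-\rho(1-\alpha_*-\rho^2)/(1+\rho^2)$, and equality holds throughout. The last expression in (15) is convex in $\rho^2$, and at $\alpha_*$ it equals $(\sqrt2-1)^2$ for both $\rho^2=0$ and $\rho^2=1$. This proves the upper bound.

For the lower bound, let $\nu(\rho)$ be a smooth positive density on a compact subinterval of $(-1,1)$. Let $g_L=L^{-4}\eta^2(\cdot/L)$ be a density in $(\mu_1,\mu_2,\xi_1,\xi_2)$, where $\eta$ is smooth with compact support. On a box containing the support, choose $\lambda\ge(1-\epsilon)g_L\nu$. By Theorem 4.1 it suffices to bound $\int g_L\nu\,r$ from below for smooth $f$, and we may assume that this integral is at most $1$.

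The middle expression in (15) then gives $\int g_Lf_\rho^2\le C_\nu$. Put $\bar\alpha(\rho)=\int g_L\alpha\,d\mu\,d\xi$. Integration by parts gives

$$
\bar\alpha'(\rho)=\tfrac12\int(\partial_{\xi_1}g_L+\partial_{\xi_2}g_L)f_\rho\,d\mu\,d\xi .
$$

Since $\int|\nabla g_L|^2/g_L=O(L^{-2})$, Cauchy–Schwarz shows that $\bar\alpha$ is within $C_\nu/L$ of a constant. By Jensen's inequality and (15),

$$
\int g_L\nu\,r\ge\frac12\min_{\alpha\in\mathbb R}\int\frac{(1-\alpha-\rho^2)^2}{1+\rho^2}\,\nu(\rho)\,d\rho-O(1/L).
$$

Let $L\to\infty$ and $\epsilon\to0$. Then let $\nu$ approach the distribution with mass $\sqrt2-1$ at $0$ and $2-\sqrt2$ at $1$. The minimum tends to $(\sqrt2-1)^2$. ∎

### 5.4 Multinomial problem

Let $\pi_J\propto\prod_j\theta_j^{-1/2}$ and $\nu=(m-2)/2$. The two-group reference prior for cell $i$ is $\pi_i\propto\pi_J(1-\theta_i)^{-\nu}$ (Berger and Bernardo, 1992).

#### 5.4.1 Compact subsets of the simplex

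Here $V_i\cdot\nabla\theta_j=\theta_i(\delta_{ij}-\theta_j)$, so $v_i=\theta_i(1-\theta_i)$ and $\sum V_i=0$. Thus

$$
D_i(u)=V_i\cdot\nabla(u-\log\pi_J)-\nu\theta_i,\qquad\sum_iD_i(u)=-\nu .
$$

Under this constraint, the integrand of $\mathcal E$ is smallest when $D_i$ is proportional to $v_i/\lambda_i$. There are two natural cases.

If all cells have the same weight function, the solution is

$$
\pi^o\propto\Big(\prod_j\theta_j^{-1/2}\Big)\Big(1-\sum_j\theta_j^2\Big)^{-(m-2)/4},
$$

because differentiation gives $D_i=-\nu v_i/\sum_jv_j$.

If $\lambda_i=\lambda v_i$, so that displacements are measured on the probability scale, the solution is the prior $\mathrm{Di}(1/m,\dots,1/m)$ of Perks (1947), for which $D_i=-\nu/m$. The rounded recommendation of Berger, Bernardo and Sun (2015a) is therefore exactly the limiting optimum, among all priors, for these weights.

#### 5.4.2 The whole simplex

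Now take the original weights $\lambda_i=\pi_i/m$, with no truncation. A prior under which some sample is impossible is assigned infinite loss. Theorem 4.1 does not cover the boundary, but the optimal rates can be found directly. Write $p_n=4^{-n}\binom{2n}n$, which is the reference predictive probability of each of the events $x_i=0$ and $x_i=n$.

**Proposition 5.2.** *(a) For fixed $m\ge4$, $\inf_\Pi d_n(\Pi)$ has exact order $1/n$, and $\pi^A=m^{-1}\sum\pi_i$ attains this order. Every sequence of Dirichlet priors satisfies $\liminf\sqrt n\,d_n>0$.*

*(b) For fixed $n$ and $m\to\infty$, both $\inf_\Pi d_n(\Pi)$ and the distance of $\mathrm{Di}(1/m,\dots,1/m)$ equal $p_n\log m+O(1)$.*

*Proof. Lower bound in (a).* Apply Lemma 3.1 with $f=\theta_i$ and $\gamma=-\frac12$. The reference means add up to $1+\nu/(n+1)$, and each reference variance is at most $1/\{4(n+1)\}$. For every sample and every prior,

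$$
\sum_i\kappa_i\ge\frac{\nu/2-m/16}{n+1}\ge\frac m{16(n+1)}.
$$

Each $\pi_i$ is at least a fixed multiple of $\pi_J$, so $d_n\ge c/n$.

*Upper bound in (a).* Let $g_j=\pi_j/\sum_l\pi_l$. Marginal divergences are bounded by joint divergences, and $dP_j/dQ=g_j/Qg_j$ under $\pi^A$. For any probability vector $\hat g(x)$, Gibbs' inequality then gives

$$
d_n(\pi^A)\le\int\mathrm E_\theta\sum_jg_j\log(g_j/\hat g_j)\,\pi^A(d\theta).
$$

Take $\hat g_j\propto(n-x_j+1)^{-\nu}$. Let $l$ index the largest cell probability, and put

$$
s=1-\theta_l,\qquad U_j=\frac{n-x_j+1}{(n+1)(1-\theta_j)},\qquad t_j=(U_l/U_j)^\nu .
$$

Then $\hat g_j\propto g_jt_j$, so the sum is at most $\sum_{j\ne l}g_j(t_j-1-\log t_j)$. Also $g_j\le(2s)^\nu$ for $j\ne l$.

If $(n+1)(1-\theta_j)\ge1$, binomial moment formulas show that every positive and negative moment of $U_j$ is uniformly bounded, and that $\mathrm E(U_j-1)^4\le C\{n(1-\theta_j)\}^{-2}$. This applies to all $j\ne l$. There are two cases.

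- If $(n+1)s\ge1$, the inequality $t-1-\log t\le\max(1,t)\log^2t$ and Cauchy–Schwarz give $\mathrm E(t_j-1-\log t_j)\le C/(ns)$.
- If $(n+1)s<1$, the inequality $t-1-\log t\le t+1/t$ gives the bound $C(ns)^{-\nu}$.

Since $\nu\ge1$, multiplying by $(2s)^\nu$ gives at most $C/n$ in both cases.

*Dirichlet priors.* Suppose $\sqrt n\,d_n\to0$ along a sequence of priors $\mathrm{Di}(a_1,\dots,a_m)$. Since $p_n\sim(\pi n)^{-1/2}$, the divergences at $x_i=0$ and at $x_i=n$ tend to zero.

At $x_i=0$, the posterior of $t=n\theta_i$ then tends to $\mathrm{Ga}(\frac12,1)$ in total variation. Along a subsequence, its density converges almost everywhere. Its logarithm is a linear combination of $1$, $\log t$ and $n\log(1-t/n)$, and these functions have linearly independent limits. So the coefficients converge, and $a_i\to\frac12$. The same argument at $x_i=n$ gives $\sum_{j\ne i}a_j\to\frac12$. These limits cannot hold for all $i$.

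*Part (b).* The reference predictive probability of $x$ depends on $i$ only through $x_i$, so (1) weights all empty cells of a sample equally. There are at least $m-n$ such cells, and their posterior means add up to at most $1$. Jensen's inequality gives $\kappa_i\ge P_i\log\theta_i-\log Q\theta_i$. The average of $\kappa_i$ over the empty cells is therefore at least $\log(m-n)-C_n$, and $d_n\ge p_n\log m-O(1)$.

Under $\mathrm{Di}(1/m,\dots,1/m)$, the marginal posterior is $\mathrm{Be}(x_i+1/m,\,n-x_i+1-1/m)$. Its divergence is bounded in $m$ when $x_i\ge1$, and equals $\log\Gamma(1/m)+O(1)=\log m+O(1)$ when $x_i=0$. ∎

## 6 Discussion

In regular problems the reference distance approach needs neither a candidate class nor a choice of sample size. The model, the reference priors and the weights determine one prior through the linear equation (13). The number $\mathcal E(u^o)$ measures the conflict among the reference posteriors, and no prior can asymptotically do better.

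The examples support some earlier recommendations and revise others. The prior $\sigma^{-1}$ is optimal in the normal problem, and $\mathrm{Di}(1/m,\dots,1/m)$ is optimal to leading order in sparse tables. On the other hand, the Dirichlet family has the wrong rate in large samples, and the usual bivariate normal prior has nearly six times the minimax distance.

Theorem 4.1 is asymptotic, with fixed dimension and compact $\Omega$. It identifies the marginal posteriors of optimal priors, and does not assert that finite-sample minimizers converge as measures. The weights remain a matter of choice. When the integrand of $\mathcal E$ cannot be minimized pointwise, the behavior of $\pi^o$ as $\Omega$ grows must be studied in each model. Finally, Example 3.4 shows that lists of quantities that do not determine the parameter need a different theory.
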